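# Combinatorial Thompson Sampling Squares the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Combinatorial Thompson Sampling (CTS) guarantees when its oracle is an arbitrary $\alpha$-approximation algorithm. Its $\alpha$-approximation regret can be linear in the horizon $T$ (Wang and Chen, 2018), and the known positive results require structure in the oracle (Kong et al., 2021; Perrault, 2022). We show that the worst-case ratio of CTS is exactly $\alpha^2$. With *every* $\alpha$-approximation oracle, unmodified CTS has $\alpha^2$-approximation regret $\mathcal O(\log(T)/\Delta)$, and the leading term has the same form as for an exact oracle. This holds for Beta and Gaussian priors, non-monotone rewards and probabilistically triggered arms. For convex rewards we also give a gap-free $\sqrt T$ bound that is polynomial in the problem size. Conversely, every ratio above $\alpha^2$ can give linear regret. For the Beta prior, this remains true after any memoryless black-box transformation of the oracle that makes subexponentially many calls.

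## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses among $n$ arms with unknown means $\mu^*\in\mathbb R^n$, and learns only about what it chooses. In the combinatorial version with semi-bandit feedback (CMAB), an action $A\in\mathcal A$ reveals the outcomes of several arms and has expected reward $r(A,\mu^*)$ (Chen et al., 2013). Since $\mathcal A$ is usually too large to enumerate, policies rely on an *oracle*, which maps a vector of means to an action.

Two families of policies are standard. CUCB gives the oracle a vector of upper confidence bounds. *Combinatorial Thompson Sampling* (CTS) gives it a posterior sample $\theta_t$. CTS does not need $r$ to be monotone in the means. For independent or jointly sub-Gaussian outcomes, the leading term of its regret is logarithmic in the action size, whereas that of CUCB is linear (Wang and Chen, 2018; Perrault et al., 2020).

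These guarantees for CTS assume an exact oracle. For NP-hard problems one typically has only an $\alpha$-approximation:
$$r(\mathrm{Oracle}(\theta),\theta)\ \ge\ \alpha\, r(A,\theta)\qquad\text{for all }A\in\mathcal A. \tag{1}$$
CUCB then earns an $\alpha$ fraction of the optimum, up to logarithmic regret. Wang and Chen (2018) gave an oracle for which CTS does not.

Later work looked for oracles that avoid this failure. Kong et al. (2021) treated the greedy algorithm. Perrault (2022) treated oracles that decompose into exactly solved sub-problems, a condition called REDUCE2EXACT. Both analyses need to look inside the oracle, and neither gives any guarantee from (1) alone. The obstacle persists in recent work: Shibukawa et al. (2026) allow an approximate oracle for their UCB policy, but require an exact one for Thompson sampling.

We ask which fraction of the optimum CTS earns when (1) is all that is known about the oracle.

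**Contributions.** The answer is $\alpha^2$.

- With any oracle satisfying (1), CTS has logarithmic $\alpha^2$-approximation regret (Theorem 1). Constant-factor algorithms and approximation schemes can therefore be used in CTS as they are.
- For convex rewards, Gaussian CTS with a suitable variance has a gap-free bound with no exponential term (Theorem 2).
- No ratio above $\alpha^2$ can be guaranteed, even for linear rewards (Theorem 3).
- For the Beta prior, no memoryless black-box transformation of the oracle improves the ratio, unless it makes exponentially many calls (Theorem 4).

Our bounds do not involve the smallest triggering probability. Perrault (2022) expected that this dependence could be removed for exact oracles, and the case $\alpha=1$ of Theorem 1 removes it.

**Further related work.** Kaufmann et al. (2012) and Zhang and Combes (2024) analyze Thompson sampling by showing that the optimal action is played often. In our setting it may never be played. We replace it by a well-estimated past action, a choice reminiscent of the least uncertain unsaturated arm of Agrawal and Goyal (2013). Our deviation inequality uses peeling, as in Magureanu et al. (2014) and Degenne and Perchet (2016). The leading term comes from the regret allocation method of Wang and Chen (2018), in the triggered form used by Perrault (2022). The black-box model comes from mechanism design (Chawla et al., 2012).

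**Limitations.** The additive constant in Theorem 1 is exponential in the size of an optimal action. For the Beta prior this is unavoidable even with an exact oracle (Wang and Chen, 2018; Zhang and Combes, 2021). On the structured oracles that they cover, the results of Kong et al. (2021) and Perrault (2022) give the better ratio $\alpha$.

## 2 Model and definitions

We use the model with probabilistically triggered arms (Wang and Chen, 2017). At round $t$ the agent draws $\theta_t$ and plays an action $A_t$ from a possibly infinite set $\mathcal A$. An outcome vector $X_t$ with mean $\mu^*$ is drawn from a fixed law, independently of the past. A random set $S_t\subset[n]$ is triggered, and $(X_{i,t})_{i\in S_t}$ is observed.

Let $\mathcal H_t$ be the agent's history before round $t$, including its own randomness, and let $\mathcal F_t=\sigma(\mathcal H_t,\theta_t,A_t)$. Let $p_i(A)$ be the probability that $A$ triggers arm $i$, so that $p_i(A_t)=\mathbb P[i\in S_t\mid\mathcal F_t]$. Let $A^*$ maximize $r(\cdot,\mu^*)$, and put $r^*=r(A^*,\mu^*)$.

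**Definition 1 (Approximation regret).** For a ratio $\rho$, let
$$\Delta(A)=0\vee\big(\rho r^*-r(A,\mu^*)\big),\qquad \Delta_t=\Delta(A_t),\qquad R_{T,\rho}=\mathbb E\Big[\sum_{t=1}^T\Delta_t\Big].$$

The samples lie in $\mathcal M=[0,1]^n$ for the Beta prior and in $\mathcal M=\mathbb R^n$ for the Gaussian prior. A problem defined on a smaller box containing $\mu^*$ is extended to $\mathcal M$ by composing $r$ and the oracle with the projection onto the box. This preserves the assumptions below.

**Assumption 1 (Approximation oracle).** The oracle is measurable and satisfies (1) for all $\theta\in\mathcal M$, with $\alpha\in(0,1]$.

**Assumption 2 (Smoothness).** There is a nonzero $B\in\mathbb R_+^n$ such that, for all $A\in\mathcal A$ and $\theta\in\mathcal M$,
$$|r(A,\theta)-r(A,\mu^*)|\le\sum_{i}p_i(A)B_i|\theta_i-\mu_i^*|.$$

**Assumption 3 (Outcomes).** One of the following holds.

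- **(a)** The coordinates of $X_t$ are independent and lie in $[0,1]$. Arms are triggered one at a time. The choice of the next arm, or of stopping, depends only on $A_t$, on the outcomes of the arms already triggered in the round, and on independent randomness.
- **(b)** $\mathbb E[e^{\lambda^\top(X_t-\mu^*)}]\le e^{\|\lambda\|_2^2/8}$ for all $\lambda\in\mathbb R^n$, and $S_t$ is independent of $X_t$ given $\mathcal F_t$.

Case (a) includes ordinary semi-bandits with independent arms, cascading feedback and the independent cascade model.

**Definition 2 (Gaps and sizes).** Let $\mathsf T(A)=\{i:p_i(A)>0\}$, $m=1\vee\sup_A|\mathsf T(A)|$ and $m^*=1\vee|\mathsf T(A^*)|$. Let
$$\Delta_{i,\min}=\inf\{\Delta(A):\ i\in\mathsf T(A),\ \Delta(A)>0\},$$
with $\inf\emptyset=\infty$. Put $\Delta_{\min}=\min_i\Delta_{i,\min}$. We assume that $\Delta_{\max}=\sup_A\Delta(A)$ is finite.

## 3 Combinatorial Thompson Sampling and arbitrary oracle analysis

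### 3.1 Algorithms

Both versions of CTS draw the coordinates of $\theta_t$ independently and play $A_t=\mathrm{Oracle}(\theta_t)$. They record a value $Y_{i,t}$ for each $i\in S_t$. Let $N_{i,t-1}$ be the number of values recorded for arm $i$ before round $t$, and let $\bar\mu_{i,t-1}$ be their average. We omit the time index when it is clear.

**CTS-Beta** (Wang and Chen, 2018), under Assumption 3(a). Record $Y_{i,t}\sim\mathrm{Bernoulli}(X_{i,t})$, and sample
$$\theta_{i,t}\sim\mathrm{Beta}\big(1+N_i\bar\mu_i,\ 1+N_i(1-\bar\mu_i)\big).$$
For this version we set $\beta=1$ and $\varepsilon_0=1/2$.

**CTS-Gaussian** (Perrault et al., 2020), under Assumption 3(a) or 3(b), with a parameter $\beta>1$. Record $Y_{i,t}=X_{i,t}$, and sample
$$\theta_{i,t}\sim\mathcal N\big(\bar\mu_i,\ \beta/(4N_i)\big).$$
We model the usual initialization as an uncharged round $0$ with $S_0=[n]$. For this version we set $\varepsilon_0=1-1/\beta$.

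### 3.2 Analysis of CTS: the ratio $\alpha^2$

**Theorem 1.** *Let Assumptions 1–3 hold, and define the gaps with $\rho=\alpha^2$. For both versions of CTS, all $\delta>0$ and all $T\ge1$,*
$$\mathbb E\Big[\sum_{t=1}^T\Delta_t\mathbb I\{\Delta_t\ge\delta\}\Big]\le 200\beta\,(2+\log 2m)(\log T+n\log 4n)\sum_{i}\frac{B_i^2}{\delta\vee\Delta_{i,\min}}+\Delta_{\max}C_\delta .$$
*Here, with $\varepsilon=\varepsilon_0\wedge\frac{\delta}{4\|B\|_1}$ and a universal constant $c$,*
$$C_\delta=c\,\Big(1+\frac{\beta\|B\|_2^2}{\delta^2}\Big)^2\,\frac{(n\log4n)^4}{\varepsilon^5}\,\Big(\frac{700\beta\,{m^*}^2}{\varepsilon^4}\Big)^{m^*}.$$
*In particular $R_{T,\alpha^2}=o(T)$. If $\Delta_{\min}>0$, as is the case when $\mathcal A$ is finite, then*
$$R_{T,\alpha^2}=\mathcal O\Big(\sum_i\frac{B_i^2\log(2m)\log T}{\Delta_{i,\min}}\Big).$$

**Why the factor is lost only twice.** The arms of $A^*$ may never be learned, but their samples keep returning close to the truth. In such a round the oracle must output an action whose sampled value is at least about $\alpha r^*$. These actions are played, so one of them eventually becomes well estimated. From then on it is worth about $\alpha r^*$ or more under essentially every sample. The oracle may never output it again, but by (1) it must still compete with it.

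To make this precise, define
$$w_t(A)^2=\sum_i\frac{p_i(A)^2B_i^2}{N_{i,t-1}+1},\qquad W_t=\sum_{s=1}^t w_s(A_s)^2 .$$

**Lemma 1.** *Suppose that $|r(A,\theta_s)-r(A,\mu^*)|\le\zeta w_s(A)$ for all $A\in\mathcal A$ and $s\le t$. Let $J\subset[t]$ be a nonempty set of rounds in which $r(A_s,\theta_s)\ge v$. Then*
$$\alpha v-r(A_t,\mu^*)\le\zeta w_t(A_t)+2\alpha\zeta\sqrt{W_t/|J|}.$$

*Proof.* Choose $s\in J$ with $w_s(A_s)^2\le W_t/|J|$. Counters never decrease, so $w_t(A_s)\le w_s(A_s)$. Using (1) at round $t$,
$$r(A_t,\mu^*)+\zeta w_t(A_t)\ge r(A_t,\theta_t)\ge\alpha\, r(A_s,\theta_t)\ge\alpha\big(r(A_s,\mu^*)-\zeta w_s(A_s)\big)\ge\alpha\big(v-2\zeta w_s(A_s)\big).\qquad\square$$

Appendix A completes the proof of Theorem 1. The main task is to show that $J$ is large enough, with a failure probability that is summable over $t$.

**Oracles that beat their worst case.** The first factor $\alpha$ can be replaced by the actual performance of the oracle near the true means. Let
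$$v^*=\lim_{\varepsilon\to0}\ \inf_{\theta\in\mathcal M,\ \|\theta-\mu^*\|_\infty\le\varepsilon}r(\mathrm{Oracle}(\theta),\theta)\ \ge\ \alpha r^*.$$
Theorem 1 remains true with the benchmark $\alpha^2r^*$ replaced by $\alpha v^*$, and with a constant $C_\delta$ that now depends on the oracle (see the end of Appendix A). So an oracle that happens to be optimal near $\mu^*$ gives CTS the full ratio $\alpha$.

The next result shows that the ratio $\alpha^2$ does not rely on an exponentially long transient. Its proof is in Appendix B.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $r(A^*,\cdot)$ be convex on $\mathbb R^n$. Then CTS-Gaussian with $\beta=12(\log T+m\log4m)$ satisfies*
$$R_{T,\alpha^2}\le300\,\|B\|_2\sqrt{\beta mT}\,\log(4nT)+\Delta_{\max}(5+56\log T).$$

This covers linear rewards with an oracle for nonnegative weights, since the extension $r(A,\theta)=\sum_{i\in A}(0\vee\theta_i)$ is convex. The bound is then $\tilde{\mathcal O}(m\sqrt{nT})$. This is the rate that Huang et al. (2026) obtain for Gaussian CTS with a similar variance and an exact oracle.

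### 3.3 Examples

**Approximation schemes.** An oracle with ratio $1-\eta$ gives CTS a ratio of at least $1-2\eta$. For knapsack with known sizes and unknown mean values, any fully polynomial approximation scheme therefore brings CTS arbitrarily close to the optimum, in polynomial time per round. The same ratio holds for an integer programming solver stopped once it certifies a $1-\eta$ fraction of the optimum, whatever heuristics it uses.

**Minimization.** Take $r$ to be minus the cost, so that (1) holds with some $\alpha>1$. Lemma 1 is valid for every $\alpha>0$. The proof of Theorem 1 applies after dividing $\varepsilon$ by $\alpha^2$ and multiplying the constant $K$ of Appendix A by $\alpha^2$. For example, any 2-approximation for Steiner tree gives CTS the ratio 4.

**Randomized rounding.** If (1) holds only in expectation, we regard the output distribution as the action, as Perrault (2022) does for Max-Cut. Assumption 2 is preserved by mixing. Theorem 1 applies although the resulting gaps and triggering probabilities may be arbitrarily small.

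## 4 The $\rho>\alpha^2$ case

### 4.1 Tightness

The oracles in the next theorem scan three actions in a fixed order and return the first one that satisfies (1). They are modelled on the counterexample of Wang and Chen (2018). The proof is in Appendix C.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and either version of CTS. There are instances satisfying Assumptions 1–3 with the following properties.*

1. *For any $a\in[\alpha,1)$ and $\eta>0$, there is an instance with $r^*=1$, $v^*=a$ and $\mathbb E[r(A_t,\mu^*)]\le\alpha a+\eta$ for every $t$.*
2. *For any $\rho>\alpha^2$, there is an instance with linear rewards and $R_{T,\rho}=\Omega(T)$.*

With $a=\alpha$, part 1 shows that $\alpha^2$ is tight even if good rounds are allowed to compensate for bad ones. For general $a$, it shows that the benchmark $\alpha v^*$ is tight.

### 4.2 Black-box transformations of the oracle

Perrault (2022) modifies the Christofides algorithm to bring it within REDUCE2EXACT. It is natural to ask whether every oracle admits a generic repair.

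**Definition 3 (Transformation).** A *$Q$-query transformation* is a measurable randomized procedure. On input $\theta\in[0,1]^n$, it calls the oracle at no more than $Q$ adaptively chosen points of $[0,1]^n$, and outputs one of the returned actions. It may use unlimited computation, and may inspect the reward function and triggered set of each returned action. It knows $n$ and $\alpha$, has no other access to the instance, and keeps no state between rounds.

**Theorem 4.** *Let $\alpha\in(0,1)$, $\rho\in(\alpha^2,1]$, $k\ge1$ and $n=k\lceil3/\alpha^3\rceil$. Take any $Q$-query transformation with*
$$Q<\exp\big(2k\alpha^2(1-\alpha)^2\big).$$
*Then there is an instance satisfying Assumptions 1–3, with $n$ independent Bernoulli arms, deterministic triggering and nondecreasing affine rewards, on which CTS-Beta with the transformed oracle has $\limsup_T R_{T,\rho}/T>0$.*

The proof is in Appendix D. The rewards are monotone, so CUCB reaches the ratio $\alpha$ on these instances with one call per round (Wang and Chen, 2017). The theorem also shows that no sufficient condition for a ratio above $\alpha^2$, including REDUCE2EXACT, can be enforced by such a transformation.

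The absence of memory is essential. Suppose the agent plays whichever of $\mathrm{Oracle}(\theta_t),A_1,\dots,A_{t-1}$ is best under $\theta_t$. Then $r(A_t,\theta_t)\ge r(A_s,\theta_t)$ for $s\le t$, so Lemma 1 holds with $1$ in place of $\alpha$. The proofs of Theorems 1 and 2 then give the same bounds for $\rho=\alpha$.

## 5 Conclusion

CTS works with every approximation oracle, at the price of squaring its ratio. One factor is lost when the oracle finds a good action, and the other when it is asked to find it again.

Two questions remain. Theorem 4 uses actions with constant rewards, one of which observes arms that do not affect its value. We do not know the best ratio that a transformation can reach when $r(A,\mu)=\sum_{i\in A}\mu_i$. Also, Lemma 1 uses only that confidence widths shrink over time, which suggests looking for the same law in linear bandits and in posterior sampling with an approximate planner.

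## A Proof of Theorem 1

The two versions of CTS are handled together. Fix a set $Z^*\supset\mathsf T(A^*)$ of $m^*$ arms, and put
$$\ell_t=\log t+n\log4n,\qquad K=\frac{9600\beta\|B\|_2^2}{\delta^2},\qquad J_t=\Big\{s\le t:\max_{i\in Z^*}|\theta_{i,s}-\mu_i^*|\le\varepsilon\Big\}.$$
We use three events:

- $\mathfrak A_t=\{\sum_i(N_{i,s-1}+1)(\theta_{i,s}-\mu_i^*)^2\le25\beta\ell_t\text{ for all }s\le t\}$,
- $\mathfrak B_t=\{W_t\le6\|B\|_2^2\log 4t\}$,
- $\mathfrak C_t=\{|J_t|\ge K\ell_t^2\}$.

Steps 1–3 bound their failure probabilities. Step 4 bounds the regret when all three hold.

### Step 1: bound under $\neg\mathfrak A_t$

Let $d_i(x)$ be the Bernoulli divergence $\mathrm{kl}(x,\mu_i^*)$ for CTS-Beta, and $2(x-\mu_i^*)^2$ for CTS-Gaussian. For a set $Z$ of $z\ge1$ arms, let
$$\Gamma_s(Z)=\sum_{i\in Z}N_{i,s-1}\,d_i(\bar\mu_{i,s-1}),$$
where unobserved arms contribute zero.

**Lemma 2.** *For $t\ge1$, $\kappa\in(0,1]$ and $x\in\mathbb R$,*
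$$\mathbb P\Big[\max_{s\le t}\Gamma_s(Z)\ge x+z+1\Big]\le(2z/\kappa)^{2z}\,t^\kappa\,e^{-(1-\kappa)x}.$$

*Proof.* The bound exceeds 1 if $x<1$, so let $x\ge1$. Put $a_j=(1+1/x)^j/t$ for $0\le j\le j^*$, where $j^*$ is the first index with $a_{j^*}\ge x$. Then $j^*\le1+2x\log(xt)$. Let $V_i$ consist of $\mu_i^*$ and all points at which $d_i$ equals some $a_j$. Using $\log x\le x-1$,
$$|V_i|\le 2j^*+3\le5+4x\log(xt)\le5(x+\log t)^2.$$

Set $\Lambda_{i,\mu_i^*}=1$. For the other $\nu\in V_i$, define, in the Beta and Gaussian cases respectively,
$$\Lambda_{i,\nu}(y)=\Big(\frac{\nu}{\mu_i^*}\Big)^y\Big(\frac{1-\nu}{1-\mu_i^*}\Big)^{1-y},\qquad\Lambda_{i,\nu}(y)=e^{4(\nu-\mu_i^*)(y-\mu_i^*)-2(\nu-\mu_i^*)^2}.$$
(In the Beta case with $\mu_i^*\in\{0,1\}$, we have $V_i=\{\mu_i^*\}$, and arm $i$ contributes zero to $\Gamma_s$ almost surely.) For $\nu\in\prod_{i\in Z}V_i$, the process
$$M_s(\nu)=\prod_{u<s}\ \prod_{i\in Z\cap S_u}\Lambda_{i,\nu_i}(Y_{i,u})$$
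is a nonnegative supermartingale with mean at most 1. Under Assumption 3(a), this follows by revealing the triggered arms one at a time, with Hoeffding's lemma in the Gaussian case. Under 3(b), it follows by conditioning on $S_u$.

The function $\log\Lambda_{i,\nu_i}$ is affine, has a slope with the sign of $\nu_i-\mu_i^*$, and equals $d_i(\nu_i)$ at $\nu_i$. So if $\nu_i$ lies between $\mu_i^*$ and $\bar\mu_i$, arm $i$ contributes at least $N_id_i(\nu_i)$ to $\log M_s(\nu)$. In the Beta case with $\nu_i\in\{0,1\}$, all recorded values then equal $\nu_i$, and the same bound holds directly.

Suppose that $\Gamma_s(Z)\ge x+z+1$ for some $s\le t$. For each observed arm, let $\nu_i$ be the point of $V_i$ between $\mu_i^*$ and $\bar\mu_i$ that is farthest from $\mu_i^*$. For the other arms let $\nu_i=\mu_i^*$. If $d_i(\bar\mu_i)\ge a_{j^*}$ for some observed arm, then $\log M_s(\nu)\ge x$. Otherwise $d_i(\bar\mu_i)\le1/t+(1+1/x)d_i(\nu_i)$ for all observed arms, and $N_i\le t$ gives
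$$\log M_s(\nu)\ge\frac{\Gamma_s(Z)-z}{1+1/x}\ge x.$$

By Ville's inequality and a union bound over $\nu$, the probability is at most $(5y^2)^ze^{-x}$, where $y=x+\log t$. Finally, $(5y^2)^z\le(ey)^{2z}\le(2z/\kappa)^{2z}e^{\kappa y}$, by the inequality $eu\le e^u$ at $u=\kappa y/(2z)$. $\square$

**Lemma 3.** *Let $\ell=\log t+z\log4z$. Then $\mathbb P[\max_{s\le t}\Gamma_s(Z)>6\ell]\le t^{-2}$, and*
$$\mathbb P\Big[\max_{s\le t}\sum_{i\in Z}(N_{i,s-1}+1)(\theta_{i,s}-\mu_i^*)^2>25\beta\ell\Big]\le2t^{-2}.$$

*Proof.* The first claim is Lemma 2 with $\kappa=1/2$ and $x=5\log t+4z\log4z$.

For the second, let $c_i=\mathbb E[\theta_{i,s}\mid\mathcal H_s]$. This equals $(N_i\bar\mu_i+1)/(N_i+2)$ in the Beta case. It equals $\bar\mu_i$ in the Gaussian case, where $N_i\ge1$. In both cases, with Pinsker's inequality for the first,
$$(N_i+1)(c_i-\mu_i^*)^2\le2N_i(\bar\mu_i-\mu_i^*)^2+\tfrac12\le N_id_i(\bar\mu_i)+\tfrac12 .$$

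A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). So in both cases, given $\mathcal H_s$, the variables $\xi_i=\sqrt{N_i+1}\,(\theta_{i,s}-c_i)$ are independent, centered and sub-Gaussian with proxy $\beta/2$. It follows that $\mathbb E[e^{\xi_i^2/(2\beta)}\mid\mathcal H_s]\le\sqrt2$, and hence
$$\mathbb P\Big[\sum_{i\in Z}\xi_i^2>6\beta\ell\Big]\le2^{z/2}e^{-3\ell}\le t^{-3}.$$
Take a union bound over $s\le t$ and use the first claim. With probability at least $1-2t^{-2}$, every sum in the statement is at most $2(6\ell+z/2)+12\beta\ell\le25\beta\ell$. $\square$

With $Z=[n]$, Lemma 3 gives $\mathbb P[\neg\mathfrak A_t]\le2t^{-2}$.

### Step 2: bound under $\neg\mathfrak B_t$

Let $U_s\in[0,1]$ be an adapted sequence with conditional means $u_s$. Since $e^{-U}\le1-U/2$ on $[0,1]$, the process $\exp\sum_s(u_s/2-U_s)$ is a supermartingale. So, with probability at least $1-e^{-x}$,
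$$\sum_{s\le t}u_s\le2\sum_{s\le t}U_s+2x\qquad\text{for all }t. \tag{2}$$

Take $U_s=\|B\|_2^{-2}\sum_{i\in S_s}B_i^2/(N_{i,s-1}+1)$. Its mean given $\mathcal F_s$ is at least $w_s(A_s)^2/\|B\|_2^2$, because $p_i\ge p_i^2$. A counter increases each time its arm is triggered, so $\sum_{s\le t}U_s\le1+\log t$. With $x=2\log t$, inequality (2) gives $\mathbb P[\neg\mathfrak B_t]\le t^{-2}$.

### Step 3: bound under $\neg\mathfrak C_t$

Write $z=m^*$ and $q_s=\mathbb P[s\in J_s\mid\mathcal H_s]$.

**Lemma 4.** *If $0<\varepsilon\le\varepsilon_0$, then $q_s\ge c_0\,e^{-(1-\varepsilon)\Gamma_s(Z^*)}$, where $c_0=\big(\varepsilon/(2\sqrt\beta)\big)^z$.*

*Proof.* The coordinates of $\theta_s$ are conditionally independent, so it suffices to treat one arm $i$.

*Beta case.* The posterior density is proportional to $f(u)=e^{-N_i\mathrm{kl}(\bar\mu_i,u)}$, which is log-concave and at most 1. The map $u\mapsto(1-\varepsilon)\mu_i^*+\varepsilon u$ sends $[0,1]$ into $I=[0,1]\cap[\mu_i^*-\varepsilon,\mu_i^*+\varepsilon]$. Therefore
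$$\int_If\ \ge\ \varepsilon\int_0^1f\big((1-\varepsilon)\mu_i^*+\varepsilon u\big)\,du\ \ge\ \varepsilon f(\mu_i^*)^{1-\varepsilon}\int_0^1f^\varepsilon\ \ge\ \varepsilon\, e^{-(1-\varepsilon)N_id_i(\bar\mu_i)}\int_0^1f .$$

*Gaussian case.* Write $\theta_{i,s}-\mu_i^*=b+G$, where $b=\bar\mu_i-\mu_i^*$, $G\sim\mathcal N(0,\sigma^2)$ and $\sigma^2=\beta/(4N_i)$. By symmetry,
$$\mathbb P[|b+G|\le\varepsilon]=e^{-b^2/(2\sigma^2)}\,\mathbb E\big[\cosh(bG/\sigma^2)\,\mathbb I\{|G|\le\varepsilon\}\big]\ge e^{-N_id_i(\bar\mu_i)/\beta}\,\mathbb P[|G|\le\varepsilon].$$
We have $1/\beta\le1-\varepsilon$. Also $\mathbb P[|\mathcal N(0,1)|\le a]\ge a/4$ for $a\in[0,2]$, by concavity in $a$. Since $\sigma\le\sqrt\beta/2$, this gives $\mathbb P[|G|\le\varepsilon]\ge\varepsilon/(2\sqrt\beta)$. $\square$

The factor $1-\varepsilon$ in the exponent is what makes the failure probabilities summable. Let $M=2K+4$. If $\min_{s\le t}q_s\ge M\ell_t^2/t$, and (2) holds for $U_s=\mathbb I\{s\in J_s\}$ and $x=2\log t$, then $|J_t|\ge M\ell_t^2/2-2\log t\ge K\ell_t^2$. Put $y=c_0t/(M\ell_t^2)$. By Lemma 4,
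$$\mathbb P[\neg\mathfrak C_t]\le t^{-2}+\mathbb P\Big[\max_{s\le t}\Gamma_s(Z^*)>\frac{\log y}{1-\varepsilon}\Big].$$

Apply Lemma 2 with $\kappa=\varepsilon/4$, and note that $(1-\varepsilon/4)/(1-\varepsilon)\ge1+\varepsilon/2$. For $y\ge1$, the last probability is at most
$$(8z/\varepsilon)^{2z}\,e^{z+1}\,t^{\varepsilon/4}\,y^{-1-\varepsilon/2}.$$
For $y<1$ this bound is trivial. Since $y^{-1-\varepsilon/2}\le(M\ell_t^2/c_0)^2\,t^{-1-\varepsilon/2}$ and $256e<700$,
$$\mathbb P[\neg\mathfrak C_t]\le t^{-2}+eM^2\Big(\frac{700\beta z^2}{\varepsilon^4}\Big)^z\ell_t^4\,t^{-1-\varepsilon/4}.$$
Now $\sum_t\ell_t^4t^{-1-\varepsilon/4}=\mathcal O((n\log4n)^4\varepsilon^{-5})$. So the rounds in which one of the three events fails contribute at most $\Delta_{\max}C_\delta$ in expectation.

### Step 4: bound under $\mathfrak A_t\wedge\mathfrak B_t\wedge\mathfrak C_t$

Under $\mathfrak A_t$, Assumption 2 and the Cauchy–Schwarz inequality give the hypothesis of Lemma 1 with $\zeta=5\sqrt{\beta\ell_t}$. For $s\in J_t$,
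$$r(A_s,\theta_s)\ge\alpha\, r(A^*,\theta_s)\ge\alpha(r^*-\varepsilon\|B\|_1)\ge\alpha r^*-\delta/4. \tag{3}$$
Under $\mathfrak B_t\wedge\mathfrak C_t$, since $\log4t\le\ell_t$,
$$2\zeta\sqrt{W_t/|J_t|}\le10\sqrt{6\beta\|B\|_2^2/K}=\delta/4.$$
Lemma 1 thus gives $\Delta_t\le\zeta w_t(A_t)+\delta/2$. If moreover $\Delta_t\ge\delta$ and $t\le T$, then $\Delta_t\le10\sqrt{\beta\ell_T}\,w_t(A_t)$. The bound of the theorem now follows from the next lemma with $F=100\beta\ell_T$.

**Lemma 5** (adapted from Wang and Chen, 2018, and Perrault, 2022). *Let $F>0$ and $\delta_i=\delta\vee\Delta_{i,\min}$. Then*
$$\mathbb E\Big[\sum_t\Delta_t\,\mathbb I\{\delta\le\Delta_t\le\sqrt F\,w_t(A_t)\}\Big]\le2(2+\log2m)\,F\sum_i\frac{B_i^2}{\delta_i}.$$

*Proof.* Let $b_i=FB_i^2$ and $x_i=p_i(A_t)\sqrt{b_i/(N_{i,t-1}+1)}$. In a counted round, $\Delta_t^2\le\sum_ix_i^2$, and at most $m$ of the $x_i$ are nonzero. We claim that
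$$\Delta_t\le2\sum_i\mathbb I\{2mx_i^2\ge\Delta_t^2\}\,\min(x_i,\ x_i^2/\Delta_t).$$
If some $x_i\ge\Delta_t$, that term alone suffices. Otherwise every minimum equals $x_i^2/\Delta_t$, and the terms removed by the indicators sum to at most $\Delta_t/2$. This proves the claim.

If $x_i>0$ then $\Delta_t\ge\delta_i$. So the $i$-th term is at most $p_i(A_t)h_i(N_{i,t-1}+1)$, where
$$h_i(k)=\mathbb I\{k\le2mb_i/\delta_i^2\}\,\min\Big(\sqrt{b_i/k},\ \frac{b_i}{k\delta_i}\Big).$$
In expectation we may replace $p_i(A_t)$ by $\mathbb I\{i\in S_t\}$. Since $h_i$ is nonincreasing, the sum over $t$ is then at most
$$\sum_{k\ge1}h_i(k)\le\int_0^\infty h_i=(2+\log2m)\,\frac{b_i}{\delta_i}.\qquad\square$$

The rounds with $\Delta_t<\delta$ cost at most $\delta T$, and $\delta$ is arbitrary, so $R_{T,\alpha^2}=o(T)$. They cost nothing when $\delta\le\Delta_{\min}$. This proves Theorem 1.

For the benchmark $\alpha v^*$, take $Z^*=[n]$ and $z=n$. Choose $\varepsilon\le\varepsilon_0$ so small that $r(\mathrm{Oracle}(\theta),\theta)\ge v^*-\delta/4$ whenever $\|\theta-\mu^*\|_\infty\le\varepsilon$. This inequality replaces (3), and the rest of the proof is unchanged. $\blacksquare$

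## B Proof of Theorem 2

Let $g$ be a subgradient of $r(A^*,\cdot)$ at $\mu^*$. By Assumption 2, moving a coordinate of $\mu^*$ outside $\mathsf T(A^*)$ does not change this reward, so $g$ is supported on $Z^*$. Redefine
$$J_t=\{s\le t:\ g^\top(\theta_s-\mu^*)\ge0\},\qquad q_s=\mathbb P[s\in J_s\mid\mathcal H_s].$$
For $s\in J_t$ we have $r(A_s,\theta_s)\ge\alpha\, r(A^*,\theta_s)\ge\alpha r^*$.

With probability at least $1-5T^{-2}$, the following four statements hold.

1. $\Gamma_s(Z^*)\le\beta/2$ for all $s\le T$, by Lemma 3 and the choice of $\beta$.
2. $(N_{i,s-1}+1)(\theta_{i,s}-\mu_i^*)^2\le25\beta\log(4nT)$ for all $i$ and $s\le T$, by Lemma 3 with $Z=\{i\}$ and $t=nT$.
3. $W_T\le6\|B\|_2^2\log4T$, by Step 2 of Appendix A.
4. $|J_t|\ge\frac12\sum_{s\le t}q_s-2\log T$ for all $t$, by (2).

By statement 1 and the Cauchy–Schwarz inequality,
$$|g^\top(\bar\mu_{s-1}-\mu^*)|\le\sqrt{\frac{\Gamma_s(Z^*)}2\sum_i\frac{g_i^2}{N_i}}\le\sqrt{\frac\beta4\sum_i\frac{g_i^2}{N_i}} .$$
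The right-hand side is the conditional standard deviation of $g^\top\theta_s$. Hence $q_s\ge\mathbb P[\mathcal N(0,1)\ge1]\ge1/7$. By statement 4, $|J_t|\ge t/28$ whenever $56\log T\le t\le T$.

Statement 2 gives the hypothesis of Lemma 1 with $\zeta=5\sqrt{\beta m\log(4nT)}$. Therefore
$$\sum_{56\log T\le t\le T}\Delta_t\le\zeta\sum_{t=1}^T\Big(w_t(A_t)+2\sqrt{28W_T/t}\Big)\le(1+4\sqrt{28})\,\zeta\sqrt{W_TT}.$$
By statement 3, this is at most $300\|B\|_2\sqrt{\beta mT}\log(4nT)$. The earlier rounds cost at most $56\Delta_{\max}\log T$, and the failure event costs at most $5\Delta_{\max}$ in expectation. $\blacksquare$

## C Proof of Theorem 3

In both instances all outcomes equal 1, and the rewards are defined on $[0,1]^n$. The oracle returns the first action in the list $(A'',A',A^*)$ that satisfies (1).

**Part 1.** The action $A^*$ triggers all $n$ arms and has reward $\prod_iu_i$ at the mean vector $u$. The actions $A'$ and $A''$ trigger nothing and have constant rewards $a$ and $\alpha a$.

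Since $a\ge\alpha$, the oracle returns $A''$ when $\prod_iu_i\le a$ and $A'$ otherwise. Thus $r^*=1$, $v^*=a$, and the law of $\theta_t$ never changes. The action $A'$ is played only if every coordinate of $\theta_t$ exceeds $a$, so
$$\mathbb E[r(A_t,\mu^*)]\le\alpha a+\mathbb P[\theta_{1,1}>a]^n.$$
The last term is below $\eta$ for large $n$.

**Part 2.** Choose $a\in(\alpha,1)$ with $\alpha a<\rho$, and let $n=2$. The action $A^*$ triggers arm 1 and has reward $u_1$. The actions $A'$ and $A''$ trigger arm 2 and have rewards $au_2$ and $\alpha au_2$.

If $u_2\ge\alpha/a$, the oracle does not return $A^*$. If in addition $u_1\le\alpha$, it returns $A''$.

Until $A^*$ is played, $\theta_{1,t}$ keeps its initial law and arm 2 is observed in every round. The conditional probability $x_t$ that $\theta_{2,t}<\alpha/a$ is then deterministic. It equals $(\alpha/a)^t$ for CTS-Beta, and is at most $e^{-2t(1-\alpha/a)^2/\beta}$ for CTS-Gaussian. So, for all $t$,
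$$\mathbb P[A_t=A'']\ge\mathbb P[\theta_{1,1}\le\alpha]\prod_{s\ge1}(1-x_s)>0.$$
Each play of $A''$ costs $\rho-\alpha a>0$. $\blacksquare$

## D Proof of Theorem 4

Let $L=\lceil3/\alpha^3\rceil$ and $\gamma=\alpha^3/3$. Split the arms into $k$ groups of size $L$, and let $Z$ contain one arm from each group. For $u\in[0,1]^n$, let $\bar u$ be the average of all its coordinates, and let $\bar u_Z$ be the average of those in $Z$. There are four actions.

| Action | Triggered arms | Reward at $u$ |
|---|---|---|
| $A^{\rm hidden}$ | $Z$ | $\bar u_Z$ |
| $A^{\rm good}$ | $[n]\setminus Z$ | $\alpha$ |
| $A^{\rm poor}$ | none | $\alpha^2$ |
| $A^{\rm all}$ | $[n]$ | $\bar u$ |

Assumption 2 holds with $B_i=1/k$.

Let $\mathrm{Oracle}_0(u)$ be the better of $A^{\rm poor}$ and $A^{\rm all}$, with ties broken in favor of the first. This map does not depend on $Z$. Say that $u$ *reveals* $Z$ if $\bar u_Z>\max(\alpha,\bar u/\alpha)$. The oracle of the instance, $\mathrm{Oracle}_Z$, returns $A^{\rm good}$ if $u$ reveals $Z$, and $\mathrm{Oracle}_0(u)$ otherwise.

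This oracle satisfies (1). In the first case the optimum is at most 1 and the output has value $\alpha$. In the second case the optimum is at most $\max(\alpha,\bar u/\alpha)$ and the output has value $\max(\alpha^2,\bar u)$.

### Step 1: choosing $Z$

Fix $u$ and draw $Z$ uniformly. Then $\bar u_Z$ is an average of $k$ independent variables in $[0,1]$, and has mean $\bar u$. Considering the cases $\bar u\le\alpha^2$ and $\bar u>\alpha^2$ shows that $\max(\alpha,\bar u/\alpha)-\bar u\ge\alpha(1-\alpha)$. By Hoeffding's inequality, $u$ reveals $Z$ with probability at most $e^{-2k\alpha^2(1-\alpha)^2}<1/Q$.

Run the transformation with $\mathrm{Oracle}_0$ on a uniform input from $[0,\gamma]^n$. Its queries are independent of $Z$, so with positive probability none of them reveals $Z$. Fix a set $Z$ for which this probability is positive. When no query reveals $Z$, the run with $\mathrm{Oracle}_Z$ is identical.

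Let $f_A(u)$ be the probability that the transformation, using $\mathrm{Oracle}_Z$, outputs $A$ on input $u$. The oracle never returns $A^{\rm hidden}$, so $f_{\rm hidden}=0$. We have shown that
$$\int_{[0,\gamma]^n}(f_{\rm poor}+f_{\rm all})>0. \tag{4}$$

Suppose, for a contradiction, that $R_{T,\rho}=o(T)$ for every vector of Bernoulli means $\mu^*\in[0,1]^n$. From now on, draw $\mu^*$ uniformly from $[0,1]^n$. By dominated convergence,
$$\frac1T\sum_{t=1}^T\mathbb E[\Delta_t]\longrightarrow0. \tag{5}$$

### Step 2: the transformed oracle is a $\rho$-approximation almost everywhere

The prior of CTS-Beta is now correct. So, given $\mathcal H_t$, the vectors $\theta_t$ and $\mu^*$ are independent and have the same law, as in Russo and Van Roy (2014). Write $\Delta(A;u)$ for the gap of $A$ when the means are $u$. For each action $A$, the conditional Cauchy–Schwarz inequality and Jensen's inequality give
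$$\mathbb E[\Delta_t]\ge\mathbb E\Big[\mathbb E[f_A(\mu^*)\mid\mathcal H_t]\ \mathbb E[\Delta(A;\mu^*)\mid\mathcal H_t]\Big]\ge\Big(\int_{[0,1]^n}\sqrt{f_A(u)\Delta(A;u)}\,du\Big)^2.$$
By (5), $f_A(u)\Delta(A;u)=0$ for almost every $u$.

Let $G=\{u:u_i\le\gamma\text{ for all }i\notin Z\}$. On $G$ we have $\bar u\le1/L+\gamma<\rho\alpha$, while the optimum is at least $\alpha$. So $A^{\rm all}$ has a positive gap on $G$. The action $A^{\rm poor}$ has a positive gap whenever $\bar u_Z>\alpha^2/\rho$. Hence, almost everywhere,
$$f_{\rm all}=0\ \text{ on }G,\qquad f_{\rm good}=1\ \text{ on }G\cap\{\bar u_Z>\alpha^2/\rho\}. \tag{6}$$
The null sets do not matter, because every posterior has a density.

### Step 3: with positive probability, $Z$ is never observed

Let $\mathfrak E_t$ be the event that $A^{\rm all}$ is not played before round $t$, and let $\mathfrak E_\infty=\bigcap_t\mathfrak E_t$. On $\mathfrak E_t$, the posterior of the arms in $Z$ is still uniform. Let $q$ be the probability that the average of $k$ independent uniform variables exceeds $\alpha^2/\rho$. It is positive because $\rho>\alpha^2$.

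Generate in advance the outcomes that successive plays of $A^{\rm good}$ will reveal. Let $\pi_j>0$ be the posterior mass of $G$ after the first $j$ of these plays. Suppose that $\mu_i^*<\gamma$ for all $i\notin Z$. By the strong law of large numbers and the sub-Gaussian bound for Beta variables, $1-\pi_j$ almost surely decays exponentially in $j$.

Condition on $\mu^*$ and on these outcomes. Consider a round before which $A^{\rm good}$ has been played $j$ times and $A^{\rm all}$ has never been played. By (6), $A^{\rm good}$ is played with probability at least $q\pi_j$, and $A^{\rm all}$ with probability at most $1-\pi_j$. A play of $A^{\rm poor}$ changes nothing. So the conditional probability of $\mathfrak E_\infty$ is at least
$$\prod_{j\ge0}\frac{q\pi_j}{q\pi_j+1-\pi_j}>0.$$
Thus $\mathbb P[\mathfrak E_\infty\mid\mu^*]>0$ for almost every $\mu^*\in G$.

### Step 4: the regret is linear

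Let $\phi(u)$ be $\mathbb I\{u\in G\}$ times the integral of $f_{\rm poor}$ over the coordinates in $Z$, with the other coordinates fixed to those of $u$. By (4) and (6), $\phi$ is positive on a subset of $G$ of positive measure.

Let $h(u)=0\vee(\rho\bar u_Z-\alpha^2)$. This function depends only on the coordinates in $Z$, satisfies $h(u)\le\Delta(A^{\rm poor};u)$, and has an integral $c_1>0$ over $[0,1]^n$.

On $\mathfrak E_t$, the posterior is a product measure that is uniform on the coordinates in $Z$. Since $\theta_t$ and $\mu^*$ are conditionally independent draws from it,
$$\mathbb E[\Delta_t]\ge\mathbb E\big[\mathbb I\{\mathfrak E_t\}f_{\rm poor}(\theta_t)h(\mu^*)\big]\ge c_1\mathbb E\big[\mathbb I\{\mathfrak E_t\}\phi(\theta_t)\big]=c_1\mathbb E\big[\mathbb I\{\mathfrak E_t\}\phi(\mu^*)\big]\ge c_1\mathbb E\big[\mathbb I\{\mathfrak E_\infty\}\phi(\mu^*)\big].$$
The last quantity does not depend on $t$, and it is positive by Step 3. This contradicts (5). Hence $\limsup_TR_{T,\rho}/T>0$ for some $\mu^*$. $\blacksquare$
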